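# Tight Sample Complexity of Correlated Equilibria with $K$ Deviations in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-EFCE (Song, Mei and Bai, 2022) is a correlated policy that no player can exploit, even if she keeps hearing recommendations until she has disobeyed $K$ times. With $X$ information sets and $A$ actions per player, their algorithm learns an $\varepsilon$-approximate $K$-EFCE from $\widetilde O(XA^{K+1}/\varepsilon^2)$ episodes for fixed $K$. In their problem the growth in $K$ can be avoided, because a mediator that notices the first deviation can stop giving useful advice.

We prove that this rate is optimal in two problems where the mediator cannot do so. The first is learning an *open-loop* $K$-EFCE, whose recommendations do not react to play, given that one exists. The second is *auditing* a given mediator from a player's seat. Both lower bounds hold against all adaptive randomized algorithms, and we match them up to logarithmic factors. For constant horizon, the lower bound for estimating the equilibrium gap holds on every game tree with enough actions. An auditor who controls all players, in contrast, needs only $\widetilde\Theta(XA/\varepsilon^2)$ episodes.

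## 1 Introduction

We study how many episodes are needed to find, or to check, a correlated equilibrium of an imperfect-information extensive-form game. The standard notion is the Extensive-Form Correlated Equilibrium (EFCE) of von Stengel and Forges (2008). A mediator recommends one action at a time, and a player who disobeys hears nothing more.

To model players who go on listening, Song, Mei and Bai (2022) introduced the $K$-EFCE, in which recommendations stop only after the $K$-th deviation. For $m$ players and horizon $H$, they learn one from $\widetilde O(m\binom HK^2XA^{K+1}/\varepsilon^2)$ episodes. They explain the factor $A^K$ by the number of recommendation histories that a deviator may see.

That count does not by itself give a lower bound. A mediator may recommend a fixed action wherever the player has already disobeyed, which turns a $1$-EFCE into a $K$-EFCE for every $K$ (von Stengel and Forges, 2008; Zhang and Sandholm, 2024). So $\widetilde O(mXA^2/\varepsilon^2)$ episodes always suffice to find *some* $K$-EFCE. However, this remedy needs a mediator that detects deviations and that we are free to redesign. It leaves open the cost of $K$ when recommendations really do continue after a deviation.

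We determine this cost when either requirement fails.

- **The mediator cannot react to play** (Section 3). Learning an open-loop $K$-EFCE takes $\widetilde\Theta(RXA/\varepsilon^2)$ episodes in large three-player games that have one. Here $R=\sum_{j\le K}\binom Hj(A-1)^j$, which is $\Theta(\binom HKA^K)$ when $A>K$.
- **The mediator is given** (Section 4). Telling an exact $K$-EFCE from a policy with gap above $\varepsilon$ also takes $\widetilde\Theta(RXA/\varepsilon^2)$ episodes, already with two players. For constant $H$, estimating the gap is this hard on *every* tree with $A\gtrsim\log^2X$.
- **Control removes the cost of checking** (Section 4). For constant $H$, an algorithm that chooses all players' policies can estimate the gap from $\widetilde\Theta(XA/\varepsilon^2)$ episodes. Finding an open-loop $K$-EFCE is therefore about $A^K$ times harder than checking one.

The main technical step hides one bit in the optimal value of a layered decision problem. Detecting the bit is nearly as expensive as estimating every reward.

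### 1.1 Related work

**Learning equilibria from bandit feedback.** Bai et al. (2022a) and Fiegel et al. (2023) give lower bounds of order $XA/\varepsilon^2$, which do not involve $K$. Bai et al. (2022b) attain this rate for the trigger gap, a weaker measure than the $1$-EFCE gap. Unlimited deviations were studied by Morrill et al. (2021). Hardness results for normal-form correlation (Daskalakis et al., 2024; Anagnostides et al., 2026) concern deviators who see their entire policy in advance. We know of no published sample complexity lower bound that grows with $K$.

**Testing equilibria and estimating values.** Babichenko, Barman and Peretz (2013) test correlated equilibria of known normal-form games from samples of play. For two players and constant accuracy, their bounds are $\Omega(\sqrt A)$ and $O(A\log A)$. Kong, Valiant and Brunskill (2020) show that in certain linear contextual bandits, estimating the optimal value is much cheaper than learning a good policy. Lee et al. (2023) give lower bounds for general linear models.

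**Techniques.** Lower bounds by moment matching go back at least to Lepski, Nemirovski and Spokoiny (1999). Our priors on perfect squares are a form of the classical dual polynomial for OR (Kahn, Linial and Samorodnitsky, 1996; Špalek, 2008). Their recursive use resembles dual block composition (Bun and Thaler, 2013). What we add is an analysis under adaptive noisy play that keeps the full number of contexts and actions at every layer. Theorem 5 uses recursive multilevel Monte Carlo (Giles, 2008; Beck et al., 2023; Syed and Wang, 2023).

## 2 Preliminaries

**Games.** We use the tree-structured, perfect-recall model of Song, Mei and Bai (2022). There are $m$ players and $H\ge2$ steps. At each step, every player sees her information set (infoset), picks an action in $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, and receives a possibly random reward in $[0,1]$.

Each player's infosets form a known tree with at most $X$ infosets. Every action before step $H$ leads to at least one infoset, so $X\ge A^{H-1}$. In particular, powers of $H$ are logarithmic factors.

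**Equilibria.** A correlated policy $\bar\pi$ is a distribution over profiles $\pi=(\pi_i)$ of pure policies. Player $i$'s expected total reward under it is $V_i^{\bar\pi}$.

A *$K$-deviation* $\phi$ sees the recommendation $\pi_i(x)$ at the current infoset $x$ as long as it has disobeyed fewer than $K$ times. At every step it chooses any action, based on $x$ and the recommendations seen so far. Write $V_i^{\phi\diamond\bar\pi}$ for its value when the other players obey, and let
$$\mathrm{Gap}_K(\bar\pi)=\max_i\max_\phi\big(V_i^{\phi\diamond\bar\pi}-V_i^{\bar\pi}\big).$$
The policy is an $\varepsilon$-approximate $K$-EFCE if $\mathrm{Gap}_K(\bar\pi)\le\varepsilon$, and an exact one if the gap is zero.

**The deviation tree.** The $K$-deviations are the pure policies of a *deviation tree*. Its nodes are pairs consisting of an infoset and the recommendations seen so far. Consider a step-$h$ infoset reached by actions $a_1,\dots,a_{h-1}$. Fill in the unseen recommendations from the word $(a_1,\dots,a_{h-1},0)$. This identifies the nodes for that infoset with the Hamming ball of radius $K$ around the word, which has size
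$$R_K(h)=\sum_{j\le K}\binom hj(A-1)^j.$$
With $R=R_K(H)$, the deviation tree has at most $RX$ nodes.

**Feedback protocols.** In *self-play*, the algorithm chooses every player's policy in each episode and sees all their trajectories.

In an *audit* of $\bar\pi$, the mediator draws a fresh $\pi\sim\bar\pi$ in each episode. The auditor takes the seat of one player. She sees that player's infosets, recommendations and rewards as they arrive, and chooses that player's actions. All other players obey.

**Parameters.** Logarithms are natural, $c,C,X_0$ are positive absolute constants, and $k=\lceil8\log X\rceil$. Algorithms must succeed with probability at least $0.9$. We call the parameters *admissible* if
$$1\le K<H,\qquad X\ge X_0,\qquad 32k^2\le A^{H-1}\le X/4,\qquad 0<\varepsilon\le2^{-14}k^{-3/2}.$$
This allows $A=2$, and it allows $K$ to grow with $H$.

## 3 Learning open-loop $K$-EFCE from bandit feedback

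**Definition 1 (Open-loop policy).** A correlated policy is *open-loop* if it draws a word $b^i\in\mathcal A^H$ for each player, with arbitrary correlation between the words, and recommends $b^i_h$ at every step-$h$ infoset of player $i$.

Such a mediator reads out a schedule without watching the game. It is determined by the distribution of play that it induces, so its recommendations after a deviation cannot be edited separately. An open-loop equilibrium need not exist. Our lower bound holds even when one is promised.

**Theorem 1 (Lower bound for open-loop learning).** For all admissible parameters, there is a family of three-player games with the following properties.

1. Each game has an open-loop policy that is an exact $K'$-EFCE for every $K'$.
2. Any self-play algorithm that outputs an open-loop $\varepsilon$-approximate $K$-EFCE in every game of the family needs at least
$$c\,\frac{RXA}{\varepsilon^2\log^7X}$$
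episodes.

**Proof overview.** Player 1 is told to leave a path that ends in a large contextual bandit. By disobeying at most $K$ times, she stays on the path and hears her whole word. For each word, player 2 selects one of two reward tables, and exactly one of them makes this deviation profitable.

Player 3 has a profitable deviation unless the words of players 1 and 2 are matched and nearly uniform. So an equilibrium must identify the safe table for most words. Each word costs $\widetilde\Omega(XA/\varepsilon^2)$ episodes. The proof is in Appendix C.2.

**A matching guarantee.** The following result covers any finite list of mediators. Its proof, in Appendix C.3, combines known regret minimizers.

**Theorem 2 (Learning within a class).** Let $\Pi_0$ be a finite set of correlated policies, and let $g^\star$ be the smallest $\mathrm{Gap}_K$ of a mixture of them. There is an algorithm that uses
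$$O\!\left(\frac{mH^3\,(|\Pi_0|+RXA)\log(m|\Pi_0|X)}{\varepsilon^2}\right)$$
audit episodes of members of $\Pi_0$. It outputs a mixture with gap at most $g^\star+\varepsilon$, and an estimate of $g^\star$ with error at most $\varepsilon$.

Open-loop policies are the mixtures of $A^{mH}$ pure profiles, and self-play can simulate audits of these. For three players and admissible parameters with $X\ge A^{3H}$, Theorems 1 and 2 therefore give the minimax rate $\widetilde\Theta(RXA/\varepsilon^2)$. At constant horizon, each additional deviation multiplies the sample complexity by $A$, up to logarithmic factors.

## 4 Auditing $K$-EFCE from bandit feedback

Taking $|\Pi_0|=1$ in Theorem 2 estimates the gap of a given mediator from $\widetilde O(mRXA/\varepsilon^2)$ episodes. For two players this cannot be improved, even if we only ask whether the mediator is an exact equilibrium. The lower bounds of this section hold even when the auditor knows $\bar\pi$ and all transition probabilities.

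**Theorem 3 (Testing an exact $K$-EFCE).** For all admissible parameters, there are a correlated policy $\bar\pi$ and a family of two-player games in which distinguishing $\mathrm{Gap}_K(\bar\pi)=0$ from $\mathrm{Gap}_K(\bar\pi)>\varepsilon$ takes at least $cRXA/(\varepsilon^2\log^7X)$ audit episodes.

The games in Theorem 3 have very unbalanced trees. For estimating the gap, the shape of the tree does not matter.

**Theorem 4 (Every tree is hard).** Fix any tree of depth $H$ with exactly $X$ infosets and $A\ge32k^2$ actions. Let $1\le K<H$ and $0<\varepsilon\le k^{-CH}$. There are a correlated policy $\bar\pi$ and a family of two-player games in which player 1 has this tree, such that estimating $\mathrm{Gap}_K(\bar\pi)$ within $\varepsilon$ takes at least
$$k^{-CH}\,XA^{K+1}/\varepsilon^2$$
audit episodes.

**Proof overview.** We prune the deviation tree to a regular tree in which chance moves and actions alternate. At each decision node, one bit is shared among the available actions. The bit affects the value of the best action, yet any small fraction of the shares reveals almost nothing about it.

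The auditor cannot steer chance moves or recommendations. To explore one node thoroughly, she must therefore pay for all the nodes that chance could have chosen in its place. These costs multiply across layers. The proofs are in Appendices D.1 and D.2.

**Checking by self-play.** An algorithm that controls all players can steer the recommendations, and this removes the factor $A^K$.

**Theorem 5 (Estimating the gap by self-play).** Given $\bar\pi$, any $K$, and $\varepsilon\le1/2$, one can estimate $\mathrm{Gap}_K(\bar\pi)$ within $\varepsilon$ from
$$m\log(2m)\,\frac{XA}{\varepsilon^2}\,\big(\log(X/\varepsilon)\big)^{O(H)}$$
episodes of self-play. For admissible parameters, $cXA/(\varepsilon^2\log^4X)$ episodes are necessary.

## 5 Conclusion

The rate $XA^{K+1}/\varepsilon^2$ can be improved for $K\ge2$ when the mediator may fall silent after a deviation. We have shown that it is the minimax rate both for learning an open-loop mediator and for auditing a given one.

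One intermediate case is not settled here: a mediator that sees each player's observations but not her actions. That class always contains an equilibrium, and the third player in Theorem 1 no longer constrains it. It is also open whether the loss $k^{CH}$ in Theorem 4 can be made polylogarithmic when the horizon grows.

## Appendix A Technical tools

We write TV for total variation distance. A binomial variable $B$ with mean at most $\mu$ satisfies $\Pr(B\ge2\mu)\le e^{-\mu/3}$ and $\Pr(B\ge t)\le(e\mu/t)^t$. If its mean equals $\mu$, then $\Pr(B\le\mu/2)\le e^{-\mu/8}$.

**Lemma A.1 (Known regret bounds).** Over $T$ rounds against an adaptive adversary, each of the following holds with probability at least $1-\delta$.

- **(a)** Consider a tree with $Y$ infosets, $A$ actions and depth $H$, whose transitions and rewards are chosen before each episode. With bandit feedback, Balanced OMD has regret $O(\sqrt{H^3YAT\log(3HYA/\delta)})$ (Bai et al., 2022a).
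- **(b)** With $n$ arms, losses in $[0,1]$ and bandit feedback, Exp3-IX has regret $O(\sqrt{nT\log(2n/\delta)})$ (Neu, 2015).
- **(c)** With $n$ experts and fully observed gains in $[0,1]$, Hedge has regret $O(\sqrt{T\log n})$.

**Lemma A.2 (Rio, 2009).** For $p\ge2$ and independent centered random variables $\xi_j$,
$$\Big\|\sum_j\xi_j\Big\|_p^2\le(p-1)\sum_j\|\xi_j\|_p^2.$$

## Appendix B Hiding a bit in a decision problem

A *layered problem* has $L$ stages. In stage $l$, the player sees a uniform context in $[N_l]$ and picks an arm in $[M_l]$. At the end she receives a Bernoulli reward with mean $\frac12+\lambda\theta(\text{path})$, where $\theta$ assigns an unknown bit to each of the $S=\prod_lN_lM_l$ paths. Write the optimal value as $\frac12+\lambda W(\theta)$.

Two distributions $\mathcal D_0,\mathcal D_1$ of $\theta$ are *$(n,\xi)$-close* if, for every algorithm playing at most $n$ episodes, the two laws of its transcript are within TV distance $\xi$.

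**Lemma B.1 (Deferred reading).** Suppose that $\mathcal D_0,\mathcal D_1$ are $(n,\xi)$-close and $\lambda<1/2$. There is a simulator that reads the bit $z$ only if more than $n$ episodes are requested. For every algorithm and either $z$, its transcript is within TV distance $\xi$ of the transcript under $\mathcal D_z$.

*Proof.* Answer the first $\lfloor n\rfloor$ episodes using $\theta\sim\mathcal D_0$. If another episode is requested, read $z$, redraw $\theta$ from $\mathcal D_z$ conditioned on the transcript, and continue.

The true process can be generated in the same way, with $\mathcal D_z$ in the first phase. The two first phases are within $\xi$, and the continuation rule is the same. ∎

Let $k\ge2$ and $M\ge k^2$. Let $J=\mathrm{Bin}(2k,\frac12)-k$, and let $J_z$ be $J$ conditioned on $J\equiv z\pmod2$. Define $\nu_z$ as the law of the indicator vector of a uniformly random $J_z^2$-element subset of $[M]$. The zero vector has probability $0$ under $\nu_1$. Under $\nu_0$ it has probability
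$$q=2\binom{2k}k4^{-k}\ge k^{-1/2}.$$

**Lemma B.2 (Few coordinates reveal little).** For any algorithm that adaptively reads at most $M/(8k)$ coordinates, the transcripts under $\nu_0$ and $\nu_1$ are within TV distance $e^{-k}$.

*Proof.* Both laws are exchangeable, so we may assume that the algorithm reads the first $s=\lfloor M/(8k)\rfloor$ coordinates. Generate the vector by drawing a uniform $k^2$-element set $U\subseteq[M]$, and then a uniform $J_z^2$-element subset of $U$.

Fix $U$, and suppose that $j=|U\cap[s]|<k$. Given $J_z=u$, a specified pattern with $t$ ones on $U\cap[s]$ has probability
$$\frac{(u^2)_t\,(k^2-u^2)_{j-t}}{(k^2)_j},$$
where $(x)_t$ is the falling factorial. This is a polynomial in $u$ of degree less than $2k$.

For every such polynomial $f$, we have $\mathbb E[(-1)^Jf(J)]=0$, because this expectation is a multiple of the $2k$-th finite difference of $f$. Hence the pattern has the same law for $z=0$ and $z=1$. Finally,
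$$\Pr(|U\cap[s]|\ge k)\le\binom{k^2}k\Big(\frac sM\Big)^k\le\Big(\frac e8\Big)^k\le e^{-k}.\qquad∎$$

**Lemma B.3 (Hiding a bit).** Suppose that $N_l,M_l\ge16k^2$ for all $l$, and $0<\lambda\le2^{-9}/k$. There are distributions $\mathcal D_0,\mathcal D_1$ with the following properties.

- **(a)** Under $\mathcal D_1$, we have $W=1$. Under $\mathcal D_0$, we have $W\le1-(4k)^{-L/2}$ with probability at least $1-Se^{-k}$. If $L=1$, then $N_1(1-W)\sim\mathrm{Bin}(N_1,q)$ under $\mathcal D_0$.
- **(b)** The distributions are $(n,S^2e^{-k})$-close, where
$$n=\frac{S}{2^{16}k^2\lambda^2(32k)^L}.$$

*Proof.* We define *blocks* recursively. A level-$(L+1)$ block with bit $z$ is a leaf with $\theta=z$. To form a level-$l$ block with bit $z$, draw an independent vector from $\nu_z$ for each of its $N_l$ contexts. To each context and arm, attach an independent level-$(l+1)$ block whose bit is the corresponding coordinate. Let $\mathcal D_z$ be the law of a level-1 block with bit $z$.

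**Values.** In a block with bit 1, every context has a child with bit 1. So $W=1$ by induction.

In a level-$l$ block with bit 0, the number of contexts that draw the zero vector is $\mathrm{Bin}(N_l,q)$. It is at least $N_lq/2$, except with probability $e^{-N_lq/8}\le e^{-k}$. There are at most $S$ non-leaf blocks. If none with bit 0 is exceptional, induction gives $1-W\ge(q/2)^L$. This proves (a).

**Leaves.** Set $n_{L+1}=\lfloor2^{-15}(k\lambda)^{-2}\rfloor\ge8$ and $\tau=1/(128k)$. The KL divergence of $\mathrm{Ber}(\frac12+\lambda)$ from $\mathrm{Ber}(\frac12)$ is at most $4\lambda^2$. By Pinsker's inequality, the two laws of a leaf's first $n_{L+1}$ rewards are within TV distance $\lambda\sqrt{2n_{L+1}}\le\tau$. They can therefore be written as $(1-\tau)P_*+\tau P_z'$, with $P_*$ independent of $z$.

This gives an exact simulator for a leaf. It tosses a coin that lands heads with probability $\tau$. It reads $z$ only on heads, or when more than $n_{L+1}$ rewards are requested.

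**Induction.** Put
$$n_l=\frac{n_{l+1}N_lM_l}{32k},\qquad S_l=\prod_{j\ge l}N_jM_j.$$
We show that the two kinds of level-$l$ block are $(n_l,S_l^2e^{-k})$-close, for $l=L,\dots,1$.

Replace each child by its simulator, using the leaf simulator if $l=L$ and Lemma B.1 otherwise. Making the replacements one at a time changes each of the two transcript laws by at most $N_lM_lS_{l+1}^2e^{-k}$.

The context sequence and the leaf coins are independent of the children's bits. Since $n_l/N_l\ge4k$, a given context occurs more than $2n_l/N_l$ times with probability at most $e^{-k}$. If it does not, at most $M_l/(16k)$ of its children are played more than $n_{l+1}$ times, whatever the algorithm does. When $l=L$, more than $M_l/(16k)$ of its coins land heads with probability at most $(e/8)^{M_l/(16k)}\le e^{-k}$.

Fix a context sequence and coins that avoid all these events. The simulated experiment then reads at most $M_l/(8k)$ coordinates of each context's vector. Switching the $N_l$ vectors from $\nu_0$ to $\nu_1$ one at a time costs at most $N_le^{-k}$, by Lemma B.2. The total distance is at most
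$$(2N_lM_lS_{l+1}^2+3N_l)\,e^{-k}\le S_l^2e^{-k}.$$
Since $n_1\ge n$, this proves (b). ∎

## Appendix C Proofs for Section 3

### C.1 The path game

Fix admissible parameters. Let $\ell$ be the least integer with $A^\ell\ge16k^2$, and set
$$D=H-\ell,\qquad M=A^\ell,\qquad N=\Big\lfloor\frac X{8A^{\ell-1}}\Big\rfloor,$$
$$\lambda=\frac{32\varepsilon}q,\qquad v=\frac12+\lambda\Big(1-\frac{15q}{16}\Big).$$
Admissibility gives $D\ge1$, and $D\ge2$ if $A=2$. So $R_K(D)\ge3$. It also gives $\lambda\le2^{-9}/k$ and $\varepsilon\le q/64$. For large enough $X_0$, we have $N\ge128k^2$ and $NM\ge XA/16$.

Let $\mathcal C$ be the set of words in $\mathcal A^D$ with between 1 and $K$ nonzero entries, so $|\mathcal C|=R_K(D)-1$. Each word $w\in\mathcal C$ has an unknown *table* $\theta_w\in\{0,1\}^{N\times M}$ and a known *tag* in $\{0,1\}$. All other words have the zero table and tag 0.

Player 2 observes only her own actions and always receives reward 0. Her first $D$ actions form a word $w$.

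Player 1 observes only her own actions during the first $D$ steps. She receives a single Bernoulli reward, at step $H$.

- If one of her first $D$ actions is nonzero, she *exits*, and the reward has mean $v$.
- Otherwise she *stays*. At step $D+1$ she sees the tag of $w$ and a freshly drawn uniform context $y\in[N]$. Her last $\ell$ actions name an arm $a\in[M]$, and the reward has mean $\frac12+\lambda\theta_w(y,a)$.

Player 2 has at most $2A^{H-1}$ infosets. Player 1 has at most $2A^{H-1}+4NA^{\ell-1}\le X$. We record four facts.

**(F1) Hearing the word.** Suppose that player 1 is recommended a word of $\mathcal C$ by an open-loop policy, and she stays. She hears the word up to its $K$-th nonzero entry, or in full if it has fewer. The remaining entries are zero, so she knows the whole word.

**(F2) Safe and unsafe tables.** We draw tables from the distributions of Lemma B.3 with $L=1$. A table from $\mathcal D_1$ is *unsafe*: its optimal value is $v+15q\lambda/16$. Call a table *safe* if its optimal value lies in $[v-q\lambda/8,\,v]$. By Hoeffding's inequality, a table from $\mathcal D_0$ is safe except with probability $2e^{-Nq^2/128}\le2e^{-k}$.

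**(F3) Cost of one table.** Since $NM\le X^2$, the two table distributions are $(n,X^{-4})$-close, with
$$n=\frac{NM}{2^{21}k^3\lambda^2}\ge\max\Big\{\frac{XA}{2^{35}k^4\varepsilon^2},\ 6k\Big\}.$$

**(F4) Counting words.** For $K<H$, comparing the sums term by term gives $R_K(H)\le HR_K(H-1)$. Also $R_K(h+1)\le AR_K(h)$ and $H\le k$. Hence
$$R\le HA^{\ell-1}R_K(D)\le16k^3R_K(D).$$

### C.2 Proof of Theorem 1

**The games.** Let $G=\lfloor|\mathcal C|/2\rfloor\ge R_K(D)/4$. Choose distinct words $w_{r,s}\in\mathcal C$ for $r\in[G]$ and $s\in\{0,1\}$, and give $w_{r,s}$ the tag $s$. A leftover word gets the zero table and tag 0.

Draw independent fair bits $\sigma_1,\dots,\sigma_G$. Then draw the tables independently, using $\mathcal D_1$ for $w_{r,\sigma_r}$ and $\mathcal D_0$ for $w_{r,1-\sigma_r}$. The family consists of the games in which all the latter tables are safe. By (F2), the random game belongs to the family except with probability $X^{-3}$.

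Define the *label* of an episode to be $r$ if the first $D$ actions of players 1 and 2 are $w_{r,0}$ and $w_{r,s}$ for some $s$. Otherwise the label is $\bot$.

Add a third player, whose actions do not affect the others and who is rewarded only at step $H$. She *challenges* by playing 0 at all of the first $H-1$ steps. If she does not challenge, she receives $1/2$.

If she challenges, chance draws independent fair bits $\beta,\rho$. At step $H$ she sees $\rho$ and an item. The item is the label if $\beta=1$, and an independent uniform element of $[G]$ if $\beta=0$. She receives 1 if her last action is $\beta\oplus\rho$, and 0 otherwise. She has at most $2A^{H-1}+2(G+1)\le X$ infosets.

Consider any open-loop policy, and let $\mu$ be the law of its label. Player 3's obedient value is at most $1/2$, because her last action is independent of $\beta\oplus\rho$. By challenging and applying the optimal test to the item, she obtains $\frac12+\frac12\mathrm{TV}(\mu,\mathrm{Unif}[G])$. Therefore
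$$\mathrm{Gap}_K\le\varepsilon\quad\Longrightarrow\quad\mathrm{TV}(\mu,\mathrm{Unif}[G])\le2\varepsilon.\tag{1}$$

**An exact equilibrium exists.** Draw $r$ uniformly. Recommend $w_{r,0}$ to player 1 and $w_{r,1-\sigma_r}$ to player 2, each followed by zeros. Recommend all ones to player 3.

Player 1 obtains $v$, and every table she could face is safe. Player 2 is indifferent. Player 3 hears nothing informative and the label is uniform, so she cannot exceed $1/2$. This proves part 1.

**Every approximate equilibrium reveals most of $\sigma$.** Take a game in the family and an open-loop policy with gap at most $\varepsilon$. Let $u$ be the probability that the policy recommends the words $(w_{r,0},w_{r,\sigma_r})$ for some $r$.

Let player 1 stay and decode her word as in (F1). If she decodes $w_{r,0}$ and sees tag $s$, she plays optimally for the table of $w_{r,s}$. Otherwise she plays arbitrarily.

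All her mean rewards lie in $[\frac12,\frac12+\lambda]$. So she loses at most $\lambda$ when the recommended words have label $\bot$. By (1), this has probability at most $2\varepsilon\le q/32$. Applying (F2) to the other labels gives
$$\frac{q\lambda}{32}=\varepsilon\ \ge\ \frac{15q\lambda}{16}\,u-\frac{q\lambda}8-\frac{q\lambda}{32}.$$
Thus $u\le1/5$.

For each $r$, draw $\hat s_r$ from the policy's conditional law of player 2's tag given label $r$. Set $\hat s_r=0$ if that label has probability zero. Let $E$ be the fraction of indices with $\hat s_r=\sigma_r$. By (1), its expectation is at most $u+2\varepsilon<1/4$.

Now apply this decoding to the output of an algorithm that succeeds on the family, using an arbitrary guess if the output is not open-loop. On the random game,
$$\mathbb E[E]\le\tfrac14+0.1+X^{-3}.\tag{2}$$

**Revealing most of $\sigma$ is expensive.** Suppose that the algorithm plays at most $Gn/20$ episodes. Each episode consults at most one table, and the table is selected before the context is drawn. Replace all $2G$ tables by the simulators of Lemma B.1. By (F3), this changes the joint law of $\sigma$ and the output by at most $2GX^{-4}\le X^{-3}$.

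The simulated experiment reads $\sigma_r$ only if one of its two tables is played more than $n$ times. So it reads at most $G/20$ of these bits. Conditioned on not being read, $\sigma_r$ is uniform and independent of $\hat s_r$. Hence
$$\mathbb E[E]\ge\tfrac12\cdot\tfrac{19}{20}-X^{-3},$$
which contradicts (2).

More than $Gn/20$ episodes are therefore needed. By (F3) and (F4), this is at least $cRXA/(\varepsilon^2\log^7X)$. ∎

### C.3 Proof of Theorem 2

For $\bar\pi\in\Pi_0$, let $f(\bar\pi;i,\phi)=V_i^{\phi\diamond\bar\pi}-V_i^{\bar\pi}$. We run Balanced OMD on each player's deviation tree, Hedge over the players, and Exp3-IX over $\Pi_0$. In round $t$, they provide deviations $\phi_i^t$, weights $\alpha_i^t$, and a sampled policy $\bar\pi^t$.

For each player $i$, audit $\bar\pi^t$ once with $\phi_i^t$ and once obediently. Let $\hat f_i^t\in[-H,H]$ be the difference of the two total rewards. Give the deviating trajectory to that player's copy of Balanced OMD. After rescaling, give the gains $\hat f_i^t$ to Hedge and the loss $\sum_i\alpha_i^t\hat f_i^t$ to Exp3-IX.

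After $T$ rounds, output the uniform mixture $\hat\pi$ of the policies $\bar\pi^t$, together with
$$\hat g=\frac1T\sum_{t,i}\alpha_i^t\hat f_i^t.$$
Put $\Delta=\sqrt{H^3(|\Pi_0|+RXA)\log(m|\Pi_0|X)/T}$. By Lemma A.1, Azuma's inequality and a union bound, the following bounds hold together with probability at least $0.9$.

First, the guarantees of Balanced OMD and Hedge give, for every $i$ and $\phi$,
$$\frac1T\sum_tf(\bar\pi^t;i,\phi)\le\frac1T\sum_t\hat f_i^t+O(\Delta)\le\hat g+O(\Delta).$$
Hence $g^\star\le\mathrm{Gap}_K(\hat\pi)\le\hat g+O(\Delta)$.

Second, imagine running each round's episodes for every member of $\Pi_0$ and revealing only those of the chosen member. Exp3-IX then faces an ordinary adaptive adversary, so
$$\hat g\le\min_{\bar\pi\in\Pi_0}\frac1T\sum_{t,i}\alpha_i^tf(\bar\pi;i,\phi_i^t)+O(\Delta)\le g^\star+O(\Delta).$$
The last step bounds the minimum by the average under an optimal mixture.

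Choose $T$ so that the error terms total at most $\varepsilon$. The algorithm plays $2mT$ episodes. ∎

## Appendix D Proofs for Section 4

### D.1 Proof of Theorem 3

Use the path game with all tags zero. The mediator draws a uniform $w\in\mathcal C$ and recommends it, followed by zeros, to both players in open loop. Obeying gives player 1 the value $v$.

Under hypothesis $z$, draw all tables independently from $\mathcal D_z$. If $z=1$, then (F1) and (F2) give a gap of $15q\lambda/16=30\varepsilon$. If $z=0$, all tables are safe except with probability $X^{-3}$, and then the gap is zero.

Suppose that the auditor plays at most $|\mathcal C|n/2$ episodes. Episodes in player 2's seat consult no table, because player 1 exits. In player 1's seat, the table is chosen by the mediator. Every word is drawn at most $n$ times, except with probability $|\mathcal C|e^{-n/6}\le X^{-7}$.

Fix such a sequence of words, and switch the tables from $\mathcal D_0$ to $\mathcal D_1$ one at a time. By (F3), this changes the law of the transcript by at most $X^{-3}$. So the auditor cannot succeed with probability $0.9$ in both cases. The bound follows from (F3) and (F4). ∎

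### D.2 Proof of Theorem 4

**Extracting a regular subtree.** Add an artificial root, and view the given tree as having $2H$ levels of edges. These alternately select an infoset and an action. The number of infosets grows by a factor of at least $A$ per step, so there are at least $XA/2$ leaves. Every node has at most $X$ children.

Prune the tree from the bottom up. Suppose that the surviving nodes of one level all carry identical subtrees. Let $f(d)$ count the nodes of the level above that have at least $d$ surviving children. The number of surviving children is
$$\sum_{d\le X}f(d)\le(1+\log X)\max_d\,d\,f(d).$$
For a maximizing $d$, keep these $f(d)$ nodes and exactly $d$ surviving children of each. This loses at most a factor $k$ in the number of leaves.

We obtain a regular subtree with branching numbers $d_1,\dots,d_{2H}$, where $d_{2H}=A$ and $\prod_jd_j\ge XA/(2k^{2H})$. Reduce $d_2$ to at most $\lfloor A/2\rfloor$, which loses at most a factor 3. Relabel the first-step actions so that the kept ones are smaller than $\lfloor A/2\rfloor$.

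**Adding recommendations.** The mediator draws $w_1$ uniformly from $\{\lfloor A/2\rfloor,\dots,A-1\}$, and independently draws $w_2,\dots,w_K$ uniformly from $\mathcal A$. It sets $w_h=0$ for $h>K$, and recommends $w_h$ to both players at step $h$.

A $K$-deviation always hears $w_1,\dots,w_K$. We treat each $w_h$ as part of the chance move at step $h$. This multiplies the product of the branching numbers by at least $A^K/2$.

Prune every move with fewer than $16k^2$ options to a single option, and omit it from the count. The moves carrying $w_1,\dots,w_K$ and the last action are unaffected, since $A\ge32k^2$. Now merge consecutive chance moves, and merge consecutive actions. The result is a layered problem with $L\le H$, all branching numbers at least $16k^2$, and
$$\frac{XA^{K+1}}{12\,(16k^3)^{2H}}\le S\le X^3.$$

**The games.** Player 2 observes only her own actions and has reward 0. Player 1's transitions are uniform over the kept infosets while she remains in the kept subtree, and are fixed arbitrarily elsewhere.

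She receives one Bernoulli reward at step $H$. Its mean is $\frac12+\lambda\theta(\text{path})$ if her history and player 2's first $K$ actions form a path of the layered problem. Otherwise its mean is $1/2$.

An obedient player 1 leaves the kept subtree at once and obtains $1/2$. Leaving is never better than remaining, so her best deviation obtains $\frac12+\lambda W(\theta)$. Hence $\mathrm{Gap}_K=\lambda W(\theta)$.

Take $\lambda=3\varepsilon(4k)^{H/2}$, which is at most $2^{-9}/k$ when $C$ is large. By Lemma B.3(a), the gap is $\lambda$ under $\mathcal D_1$. Under $\mathcal D_0$, it is at most $\lambda-3\varepsilon$ except with probability $X^{-5}$.

An audit episode in player 2's seat is independent of $\theta$. One in player 1's seat can be simulated with one episode of the layered problem, discarding the reward if she leaves the kept subtree. By Lemma B.3(b), the transcripts are within TV distance $X^{-2}$ unless the auditor plays more than
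$$\frac S{2^{16}k^2\lambda^2(32k)^L}\ \ge\ k^{-CH}\,\frac{XA^{K+1}}{\varepsilon^2}$$
episodes, for a large enough constant $C$. ∎

### D.3 Proof of Theorem 5

**Lower bound.** Use the path game with one fixed word of $\mathcal C$ recommended to both players, and let all other tables be zero. By (F1) and (F2), estimating the gap distinguishes the two distributions of this word's table. By (F3), this needs more than $n$ episodes.

**Upper bound.** The obedient values can be estimated by averaging. It remains to estimate the optimal value of each deviation tree. Fix a player $i$, divide her rewards by $H$, and add a root with a single action.

*Sampling from a node.* Let $u$ be a node with infoset $x$. Let $P_{\rm rec}(u)$ be the probability that $\pi_i$ makes the recommendations listed in $u$ along the path to $x$. Draw $\pi\sim\bar\pi$ conditioned on this event. Play $\pi_{-i}$ against a policy for player $i$ that heads towards $x$ and takes action $a$ there.

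Repeat until $x$ is visited, and let $P_{\rm vis}(u)$ be the success probability of one attempt. By perfect recall, this samples the reward and next node $(r,u')$ from their correct law given $(u,a)$. It takes $1/P_{\rm vis}(u)$ episodes in expectation.

A player who takes the actions leading to $u$ reaches it with probability $P_{\rm rec}(u)P_{\rm vis}(u)$. Moreover, $P_{\rm rec}$ sums to 1 over the nodes with a given infoset. So if $u$ is generated by playing a fixed action sequence, one sample from $u$ has expected cost at most
$$\sum_uP_{\rm rec}(u)=\#\{\text{infosets with that action history}\}.\tag{3}$$

*The estimator.* Let $V$ and $Q$ be the optimal value and action-value functions, which take values in $[0,1]$. Put $p=2+\log_2A$. Define $\hat V_0=0$, and let all estimates after step $H$ be zero.

For $j\ge1$, set $\hat V_j(u)=\max_a\hat Q_j(u,a)$. Here $\hat Q_j(u,a)$ is the sum, over $l=0,\dots,j+2$, of the average of
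$$t_{j,l}=\lceil36p(j+3)\rceil\,4^{j+2-l}$$
independent copies of $Z_l$. Each copy uses a fresh sample $(r,u')$ from $(u,a)$, with $Z_0=r$ and $Z_l=\hat V_l(u')-\hat V_{l-1}(u')$ for $l\ge1$.

We claim that $\|\hat V_j(u)-V(u)\|_p\le2^{-j}$ for all $j$, by induction from the leaves. This is immediate for $j=0$. For $j\ge1$, the expectations telescope, so the bias of $\hat Q_j$ is at most $2^{-j-2}$. Also $\|Z_l-\mathbb EZ_l\|_p\le6\cdot2^{-l}$, so Lemma A.2 bounds the fluctuation of $\hat Q_j$ in $L_p$ by $2^{-j-2}$. Taking the maximum over actions multiplies the total error by at most $A^{1/p}\le2$. This proves the claim.

*The cost.* Run the estimator at the root, using the least $j_0$ with $2^{-j_0}\le\varepsilon/(8H)$. All indices in the recursion are at most $j^\star=j_0+2H+2$.

Along a fixed action sequence, the number of samples requested at each depth is deterministic. Since $\sum_lt_{j,l}4^l\le Cp(j^\star)^24^j$, induction on depth bounds this number by $(2Cp(j^\star)^2)^{H+1}4^{j_0}$. Summing (3) over action sequences and final actions bounds the expected number of episodes by
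$$(XA+1)\,\big(2Cp(j^\star)^2\big)^{H+1}4^{j_0}\le\frac{XA}{\varepsilon^2}\big(\log(X/\varepsilon)\big)^{O(H)}.$$

Abort a run that exceeds 16 times this bound. By Markov's inequality, with probability at least $7/8$ a run finishes and has error at most $\varepsilon/2$ in the original scale. Taking the median of $O(\log(2m))$ runs for each player completes the proof. ∎
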